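# Critical Heavy-Ball Momentum Erases a Large Initialization and Recovers Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous time models of the Heavy-Ball (HB) method describe its implicit bias as a small correction to that of gradient descent (GD), controlled by $\psi=\eta/(1-\mu)^2$. We show that constant momentum can change what is learned altogether. For a class of quadratic models started at rest from a large initialization $w_0$, we identify the critical value $\psi^*=\|w_0\|^2/L(w_0)$. Just below this value, HB converges to a global minimum whose norm stays bounded as $\|w_0\|\to\infty$. The limit is an explicit point on a geodesic of the zero-loss manifold.

We then analyze this geodesic for fully overparameterized matrix sensing with Pauli measurements and generic sample weights. HB recovers a $d\times d$ density matrix of rank $r$ to accuracy $\varepsilon$ from $d\cdot\mathrm{poly}(r,\log d,1/\varepsilon)$ measurements. GD with stable step sizes, started from the same point, needs $\Omega(d^2)$. The algorithm is deterministic, has constant hyperparameters, and is run to convergence without regularization.

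## 1 Introduction

When a model has many global minima, the optimizer decides which one is returned. A basic question is whether momentum can change this decision enough to matter statistically.

Continuous time models have been the main tool for this question. To leading order in the step size, HB is a rescaled gradient flow (Kovachki and Stuart, 2021). The next order penalizes the gradient norm (Ghosh et al., 2023). Lyu et al. (2025) constructed the corrections to every order and applied them to diagonal linear networks. They conjectured that the validity of their expansion is governed by

$$\psi=\frac{\eta}{(1-\mu)^2},$$

where $\eta$ is the step size and $\mu$ the momentum factor. They left open a full description of the implicit bias, and its study in richer models.

We address these questions where GD is known to fail. From a large initialization, GD barely moves and behaves as a kernel method (Chizat et al., 2019; Woodworth et al., 2020). We show that HB can travel the whole distance back to weights of order one, and that it learns low-rank structure when it arrives. This happens at large $\psi$, so we expand in the inverse initialization scale instead of the step size.

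**Contributions.**

1. We determine the infinite-time limit of discrete HB in a window below the critical momentum, for a class of quadratic models (Theorem 2.2). Convergence is part of the conclusion.
2. We prove that this limit recovers low-rank positive semidefinite matrices (Theorem 3.1). The measurements need not commute, the labels may be noisy, and there is no condition on eigenvalue gaps or on the condition number.
3. We deduce a separation between HB and GD (Theorem 3.2 and Proposition 3.3). At fixed rank and accuracy, the sample sizes are $d\,\mathrm{polylog}\,d$ against $\Omega(d^2)$. For nonnegative sparse vectors, the same proof gives $\mathrm{polylog}\,d$ against $\Omega(d)$.

### 1.1 Related Works

**Continuous approximation.** Cattaneo and Shigida (2025) also obtained modified equations of arbitrary order, and showed that HB with small steps is GD on a modified loss along an invariant manifold. Papazov et al. (2024) identified $\psi$ as the only parameter of the second-order model of HB, which is our starting point.

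Our mechanism comes from the mechanics of stiff potentials. There, fast oscillations around a manifold exert a force along it, determined by their adiabatic invariants (Rubin and Ungar, 1957; Takens, 1980; Bornemann, 1998). We need this principle with friction, and with vanishing absolute error over a diverging distance, so we prove the estimates directly.

**Implicit bias of optimizers.** The closest result is that of Papazov et al. (2024). They proved that small $\psi$ lowers the effective initialization of a diagonal linear network, and observed that the best $\psi$ lies outside the range of that result. Neither their work nor that of Lyu et al. (2025) gives a sample complexity bound. Phunyaphibarn et al. (2023) observed that momentum with large steps produces large drops in sharpness, and analyzed a two-parameter model. Jelassi and Li (2022) proved a benefit of momentum on a classification task with small-margin examples, by a different mechanism.

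For matrix sensing, the standard guarantees for unregularized GD use small initialization (Gunasekar et al., 2017; Li et al., 2018; Stöger and Soltanolkotabi, 2021). Large initialization can be overcome by injecting label noise; see HaoChen et al. (2021) and Li et al. (2022) for vectors, and arXiv:2612.13581 for matrices. To our knowledge, ours is the first low-rank recovery guarantee in which momentum is the source of regularization.

### 1.2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $X\circ Y=(XY+YX)/2$.

**Quadratic models.** Given symmetric matrices $A_1,\dots,A_n$ and labels $y\ne0$, let

$$f_j(w)=\tfrac12 w^TA_jw,\qquad L(w)=\tfrac12|f(w)-y|^2 .$$

Let $J(w)$ be the Jacobian of $f$, which is linear in $w$, and let $K=JJ^T$. A point is *regular* if $K$ is invertible there. At such points we put $J^\dagger=J^TK^{-1}$.

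**Heavy-Ball momentum method.** For a unit vector $e$ and a scale $\alpha>0$, HB started at rest is

$$w_{k+1}-w_k=\mu(w_k-w_{k-1})-\eta\nabla L(w_k),\qquad w_{-1}=w_0=\alpha e. \tag{1}$$

## 2 HB at the Critical Momentum

**Assumption 2.1.** There are positive numbers $\omega_1,\dots,\omega_n$ such that:

- (a) $f(e)=0$, $K(e)=\mathrm{diag}(\omega_j^2)$, and $A_j^2e=\omega_j^2e$ for all $j$;
- (b) the $\omega_j$ are distinct, and $\omega_j\ne\omega_l+\omega_m$ for all $j,l,m$.

Under this assumption the initial loss $L_0=|y|^2/2$ does not depend on $\alpha$. Our main example is matrix sensing (Section 3). Another is the diagonal linear network $x\cdot(w_+\odot w_+-w_-\odot w_-)$ with uniform initialization, when the inputs are orthogonal sign vectors with generic amplitudes.

**Intuition of our approach.** HB resembles a particle with friction $\gamma=\psi^{-1/2}$. When the friction is weak, the $j$-th residual oscillates at frequency $\omega_j|w|$. The ratio of its energy to its frequency is nearly conserved, apart from a factor $e^{-\gamma t}$. The oscillations therefore act as a potential $e^{-\gamma t}L_0|w|/\alpha$, which pulls $w$ towards the origin. The total displacement is $\psi L_0/\alpha$, and it cancels the initialization at

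$$\psi^*=\alpha^2/L_0 .$$

By the time $|w|$ is of order one, the oscillations have died out. The particle then coasts along a geodesic of $\{f=y\}$ until friction stops it.

**Overview of our approach.** The relevant geodesic arrives from infinity along the ray through $e$. To define it, we solve

$$u''=2J^\dagger(u)\big(y-f(u')\big),\qquad u(0)=e,\quad u'(0)=0. \tag{2}$$

Call $R>0$ *admissible* if $u(\sigma)$ exists and is regular for $0\le\sigma\le1/R$. For such $R$, set

$$\Gamma(R)=R\,u(1/R).$$

Equation (2) gives $f(u(\sigma))=\sigma^2y$, so $f(\Gamma(R))=y$. Also $\Gamma''(R)=R^{-3}u''(1/R)$ is normal to $\{f=y\}$, so $\Gamma$ is a geodesic. The proof in Appendix A follows HB down the ray, then along this geodesic, and then to its limit.

**Theorem 2.2 (Limit of HB in the critical window).** *Let Assumption 2.1 hold and let $R$ be admissible. Run (1) with any $0<\eta\le\alpha^{-12}$ and with $\mu<1$ determined by*

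$$\frac{\eta}{(1-\mu)^2}=\frac{\alpha(\alpha-R)}{L_0}. \tag{3}$$

*For all sufficiently large $\alpha$, the iterates converge to a point $w_\infty$ with $L(w_\infty)=0$. Moreover, $w_\infty\to\Gamma(R)$ as $\alpha\to\infty$, uniformly in $\eta$.*

**Remark 1.** The rule (3) uses only the initial norm, the initial loss and the target $R$. The step size may be arbitrarily small, so the effect does not come from instability.

**Remark 2.** For large $R$ we have $\Gamma(R)=Re+J^\dagger(e)y/R+O(R^{-3})$, which is the kernel solution. The next section shows that decreasing $R$ leads from there to a low-rank solution.

## 3 Implicit Bias of HB for Matrix Sensing

**The formulation of matrix sensing.** Let $d\ge4$ be a power of two. A Pauli string is a $d\times d$ tensor product of Pauli matrices and $2\times2$ identities. These matrices are Hermitian, mutually orthogonal, and square to $I$. We treat two cases together:

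- $\mathbb H$ is the space of Hermitian matrices, of dimension $N=d^2$;
- $\mathbb H$ is the space of real diagonal matrices, of dimension $N=d$.

In each case the Pauli strings in $\mathbb H$ form a basis. The first case is the measurement model of quantum state tomography. The second is sparse regression with Walsh–Hadamard measurements.

**Learning task.** We are given distinct strings $P_1,\dots,P_n\in\mathbb H\setminus\{I\}$, labels $b\neq0$, and positive sample weights satisfying Assumption 2.1(b). Almost all weights qualify, including weights arbitrarily close to uniform. We minimize

$$L(U)=\frac18\sum_{j=1}^n\omega_j^2\big(\mathrm{tr}(P_jUU^*)-b_j\big)^2,\qquad U\in\mathbb C^{d\times d},\qquad U_0=\frac{\alpha}{\sqrt d}I .$$

For the real inner product $\mathrm{Re}\,\mathrm{tr}(U^*V)$, this is a quadratic model with $A_jU=\omega_jP_jU$ and $y_j=\omega_jb_j/2$. Assumption 2.1(a) holds with $e=I/\sqrt d$. In the diagonal case the iterates stay diagonal.

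Let $\mathcal P$ be the orthogonal projection onto the span of the $P_j$, and put

$$\nu=\frac nN,\qquad \mathcal G=\frac{\mathcal P}{\nu},\qquad \widehat M=\frac1{\nu d}\sum_j b_jP_j .$$

The target $M\in\mathbb H$ is positive semidefinite, with $\mathrm{tr}\,M\le1$ and rank at most $r$, where $r\ge1$.

### 3.1 Recovery along the Geodesic

**Theorem 3.1 (The geodesic passes near the target).** *There is an absolute constant $\kappa_0\ge100$ with the following property. Let $T\ge\max\{r,\kappa_0\}$ and $\delta=T^{-\kappa_0}$. Suppose that*

$$\|\mathcal GZ-Z\|\le\delta\|Z\|_*\ \ (Z\in\mathbb H),\qquad \|\widehat M-M\|\le\delta,\qquad \nu\|\widehat M\|_F^2\le T,\qquad \nu\le\min\{\delta,d^{-1/2}\}. \tag{4}$$

*Then $R=\sqrt{\nu d}/T$ is admissible, and*

$$\|\Gamma(R)\Gamma(R)^*-M\|_F\le\frac{3\log(1/\nu)}{T}.$$

Along the geodesic, the eigenvalues of $M$ are learned one after another. Each grows from the scale $\nu$, so a direct perturbation bound would lose a power of $1/\nu$, and hence a power of $d$. We avoid this loss by measuring errors through a triangular factor. In these coordinates the linearized dynamics grows only polynomially in $T$.

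### 3.2 Separation between HB and GD

Now draw $n$ distinct non-identity strings in $\mathbb H$ uniformly at random. Let $b_j=\mathrm{tr}(P_jM)+\xi_j$, where the $\xi_j$ are independent centered Gaussians of variance at most $d/N$. This allows both zero noise and noise comparable to the signal.

**Theorem 3.2 (HB recovers the target).** *There is an absolute constant $\kappa$ with the following property. Let $0<\varepsilon\le1/2$ and*

$$\frac Nd\Big(\frac{r\log d}{\varepsilon}\Big)^{\kappa}\le n\le\frac N{\sqrt d}.$$

*Set $T=\max\{\kappa_0,\,r,\,12\varepsilon^{-1}\log d\}$ and $R=\sqrt{\nu d}/T$. With probability at least $0.9$, the following holds whenever $b\ne0$. For every choice of weights satisfying Assumption 2.1(b), all sufficiently large $\alpha$, and all $\eta\le\alpha^{-12}$, HB with the momentum (3) converges to a global minimum $U_\infty$, and*

$$\|U_\infty U_\infty^*-M\|_F\le\varepsilon .$$

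For comparison we state the standard lazy-training estimate. Let $M_0$ be the traceless part of $M$.

**Proposition 3.3 (GD does not).** *Fix $c<2$ and any $n<N$. Run GD from $U_0$ with arbitrary step sizes $0\le\eta_k\le c/\|K(U_0)\|$. Then*

$$\liminf_{\alpha\to\infty}\ \inf_{k\ge0,\ a\in\mathbb R}\|U_kU_k^*-aI-M\|_F^2\ \ge\ \|M_0-\mathcal PM_0\|_F^2 .$$

*The right side has expectation $\big(1-\frac n{N-1}\big)\|M_0\|_F^2$.*

Thus GD needs $n=\Omega(N)$ to improve on the trivial estimate by a constant factor. This remains true with optimal early stopping and with the identity component removed for free.

## 4 Conclusion

At an explicit momentum, HB removes an arbitrarily large initialization and stops at a prescribed point of a geodesic of interpolators. In Pauli matrix sensing, this lowers the sample size from quadratic to nearly linear in the dimension.

**Limitation and future directions.** The threshold for $\alpha$ depends on the data, and we do not bound it. The window (3) has relative width of order $1/\alpha$, and we make no claim for $\psi>\psi^*$. Exactly equal weights and Gaussian measurements fall outside Assumption 2.1. The exponents $12$ and $\kappa$ are not optimized.

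## References

- F. Bornemann. *Homogenization in Time of Singularly Perturbed Mechanical Systems.* Springer, 1998.
- M. D. Cattaneo and B. Shigida. Modified loss of momentum gradient descent: fine-grained analysis. arXiv:2509.08483, 2025.
- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- A. Ghosh, H. Lyu, X. Zhang and R. Wang. Implicit regularization in Heavy-ball momentum accelerated stochastic gradient descent. ICLR, 2023.
- D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
- S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur and N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
- J. Z. HaoChen, C. Wei, J. D. Lee and T. Ma. Shape matters: understanding the implicit bias of the noise covariance. COLT, 2021.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
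- S. Jelassi and Y. Li. Towards understanding how momentum improves generalization in deep learning. ICML, 2022.
- N. Kovachki and A. Stuart. Continuous time analysis of momentum methods. *JMLR*, 2021.
- Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581, 2026.
- Y. Li, T. Ma and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.
- Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. NeurIPS, 2011.
- B. Lyu, X. Zhang, F. Zheng, H. Wang, Z. Wang and Z. Zhu. Heavy-Ball momentum method in continuous time and discretization error analysis. NeurIPS, 2025.
- H. Papazov, S. Pesme and N. Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. AISTATS, 2024.
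- P. Phunyaphibarn, J. Lee, B. Wang, H. Zhang and C. Yun. Gradient descent with Polyak's momentum finds flatter minima via large catapults. arXiv:2311.15051, 2023.
- H. Rubin and P. Ungar. Motion under a strong constraining force. *Comm. Pure Appl. Math.*, 1957.
- D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.
- F. Takens. Motion under the influence of a strong constraining force. In *Global Theory of Dynamical Systems*, Springer, 1980.
- J. A. Tropp. *An Introduction to Matrix Concentration Inequalities.* 2015.
- B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

# Appendix

- Appendix A proves Theorem 2.2.
- Appendix B proves the results of Section 3.

## A Proofs for Section 2

Put $h=\sqrt\eta$ and $\gamma=(1-\mu)/h$. By (3),

$$\gamma^2(\alpha-R)=L_0/\alpha,\qquad\text{so}\quad\gamma\asymp1/\alpha .$$

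Dots denote derivatives in $t$, and the slow time is $\tau=\gamma t$. Constants depend only on the model, $y$ and $R$ unless stated otherwise. The scale $\alpha$ is always taken large.

### A.1 From HB to a Differential Equation

Let $p_k=(w_k-w_{k-1})/h$, so that $p_{k+1}=p_k-h(\gamma p_k+\nabla L(w_k))$. Define a curve by $w(0)=w_0$, with $\dot w$ the piecewise linear interpolation of $\dot w(kh)=p_k$. Then $w_k=w(kh)+\frac h2\dot w(kh)$. Write $z=f(w)-y$ for the residual.

**Lemma A.1.** *As long as $|w|\le2\alpha$ and $|\dot w|\le\alpha$, we have almost everywhere*

$$\ddot w+\gamma\dot w+J^Tz=\mathfrak d,\qquad|\mathfrak d|\le C\gamma^3(|\dot w|+|z|). \tag{5}$$

*Proof.* On $(kh,(k+1)h)$ we have $\ddot w=-\gamma p_k-\nabla L(w_k)$. Put $a_k=|p_k|+|\nabla L(w_k)|$. Both $|\dot w-p_k|$ and $|w-w_k|$ are at most $ha_k$. Since $\nabla L$ is $C\alpha^2$-Lipschitz on the ball of radius $3\alpha$,

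$$|\mathfrak d|\le|\dot w-p_k|+|\nabla L(w)-\nabla L(w_k)|\le Ch\alpha^2a_k\le a_k/2 .$$

This also gives $a_k\le2(|\dot w|+|\nabla L(w)|)\le C\alpha(|\dot w|+|z|)$. Now use $h\le\alpha^{-6}$. ∎

The hypotheses of this lemma hold within each continuity argument below.

At regular points let $\Pi=I-J^\dagger J$ and $v=\Pi\dot w$. Since $Jv=0$, we have

$$\dot v=-\gamma v+D\Pi[\dot w]\dot w+\Pi\mathfrak d,\qquad D\Pi[v]v=-2J^\dagger f(v). \tag{6}$$

### A.2 Proof of Theorem 2.2

**Step I: descent along the ray.** Define

$$\varrho(\tau)=R+(\alpha-R)(1+\tau)e^{-\tau}.$$

Then $\varrho(0)=\alpha$, $\varrho'(0)=0$, and

$$\varrho''+\varrho'=-(\alpha-R)e^{-\tau},\qquad|\varrho'|\le\varrho,\qquad(\alpha-R)e^{-\tau}\le\frac{\varrho}{1+\tau}. \tag{7}$$

Fix a large $R_1\ge2R$ and define $\tau_1$ by $\varrho(\tau_1)=R_1$. The constants in this step do not depend on $R_1$.

On a narrow cone around $e$, the matrix $K(w)$ has simple eigenvalues $\Omega_j(w)^2$ with smooth unit eigenvectors $\varphi_j(w)$. Here $\Omega_j(e)=\omega_j$, and $\Omega_j$ and $\varphi_j$ are homogeneous of degrees one and zero. By Assumption 2.1(b), we can choose the cone so that $\Omega_j$, $|\Omega_j-\Omega_l|$ for $j\ne l$, and $|\Omega_j-\Omega_l-\Omega_m|$ are all at least $c|w|$.

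The vectors $N_j=J^T\varphi_j/\Omega_j$ are orthonormal. Put

$$x_j=\varphi_j\cdot z,\qquad q_j=N_j\cdot\dot w,\qquad I_j=\frac{x_j^2+q_j^2}{2\Omega_j},\qquad\zeta=(v,x,q).$$

Then $\dot w=v+\sum q_jN_j$ and $z=\sum x_j\varphi_j$. By (5),

$$\dot x_j=\Omega_jq_j+D\varphi_j[\dot w]\cdot z,\qquad\dot q_j=-\Omega_jx_j-\gamma q_j+DN_j[\dot w]\cdot\dot w+N_j\cdot\mathfrak d. \tag{8}$$

Write $A(\varphi)=\sum_l\varphi^{(l)}A_l$, so that $N_j=A(\varphi_j)w/\Omega_j$. First-order eigenvalue perturbation gives $\nabla\Omega_j=A(\varphi_j)N_j$. When we differentiate $N_j$, the derivative of $\varphi_j/\Omega_j$ contributes a vector in the range of $J^T$. Hence

$$\Pi\,DN_j[N_j]=\Pi\nabla\Omega_j/\Omega_j. \tag{9}$$

Let $\xi=w-\varrho e$ and $\upsilon=v/\gamma-\varrho'e$. We work on the largest initial subinterval of $[0,\tau_1]$ on which

$$|\xi|+|\upsilon|\le1,\qquad\sum_j\omega_jI_j\le2\gamma^2\varrho. \tag{10}$$

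Both inequalities are strict at time zero, because $\sum\omega_jI_j(0)=L_0/\alpha=\gamma^2(\alpha-R)$. Under (10), $w$ lies in the cone, $|\zeta|\le C\gamma|w|$, and $|z|\le C$.

**Lemma A.2 (Averaging).** *Let $F(w,\zeta)$ be a homogeneous polynomial of degree $m\in\{1,2,3\}$ in $\zeta$, with smooth coefficients that are homogeneous of degree $1-m$ in $w$. Let $\langle F\rangle$ be its average over independent rotations of the planes $(x_j,q_j)$. Under (10), there is a function $\chi=O(\gamma^m)$ such that*

$$F=\langle F\rangle+\dot\chi+O(\gamma^{m+1}).$$

*Proof.* Expand $F-\langle F\rangle$ in monomials of $v$ and $x_j\pm iq_j$. Under the leading terms of (8), each monomial rotates with a frequency that is a nontrivial signed sum of at most three $\Omega_j$. This frequency has modulus at least $c|w|$.

Divide each monomial by $i$ times its frequency, and call the sum $\chi$. Then $|\chi|\le C(|\zeta|/|w|)^m$, and the leading terms of (8) contribute exactly $F-\langle F\rangle$ to $\dot\chi$. All other terms in $\dot\zeta$ are $O(\gamma|\zeta|)$, and $\dot w=O(\gamma|w|)$. They contribute $O(\gamma^{m+1})$. ∎

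We apply the lemma first to $I_j$. By (8),

$$\dot I_j=-\gamma\frac{q_j^2}{\Omega_j}+\frac{x_j\,D\varphi_j[\dot w]\cdot z+q_j\,DN_j[\dot w]\cdot\dot w-I_j\,D\Omega_j[\dot w]}{\Omega_j}+O(\gamma^4).$$

We have $\langle x_j^2\rangle=\langle q_j^2\rangle=\Omega_jI_j$. Since $\varphi_j$ and $N_j$ are unit vectors, the three terms of the numerator have averages

$$0,\qquad\Omega_jI_j\,DN_j[N_j]\cdot v,\qquad-I_j\nabla\Omega_j\cdot v .$$

These cancel by (9). Thus $\frac d{dt}(I_j+O(\gamma^3))=-\gamma I_j+O(\gamma^4)$, and so

$$I_j=I_j(0)e^{-\tau}+O(\gamma^3). \tag{11}$$

Next we treat $v$. Differentiating $\Pi N_j=0$ and using (6) and (9) gives

$$\langle D\Pi[\dot w]\dot w\rangle=-2J^\dagger f(v)-\sum_jI_j\,\Pi\nabla\Omega_j .$$

To bound the first term, let $a=\gamma\varrho'/\varrho$. Then $|a|\le\gamma$ and $v-aw=O(\gamma)$. Since $Jv=0$,

$$f(v)=f(v-aw)-a^2f(w)=O(\gamma^2),\qquad\text{so}\quad J^\dagger f(v)=O(\gamma^2/\varrho).$$

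For the second term, $\Pi\nabla\Omega_j$ is homogeneous of degree zero, and it equals $\omega_je$ at $e$ by Assumption 2.1(a). By (7) and (11),

$$\gamma^{-2}\sum_jI_j\,\Pi\nabla\Omega_j=(\alpha-R)e^{-\tau}\,e+O\Big(\frac{|\xi|}{1+\tau}+\gamma\Big).$$

Finally, $\langle\dot w\rangle=v$ and $\gamma\le C/\varrho$. Lemma A.2 therefore gives corrected variables $\tilde\xi=\xi+O(\gamma)$ and $\tilde\upsilon=\upsilon+O(\gamma)$ that satisfy, in slow time,

$$\tilde\xi'=\tilde\upsilon+O(1/\varrho),\qquad\tilde\upsilon'=-\tilde\upsilon+O\Big(\frac{|\tilde\xi|}{1+\tau}+\frac1\varrho\Big).$$

The quantity $\mathcal N=|\tilde\xi+\tilde\upsilon|+|\tilde\upsilon|$ satisfies $\mathcal N'\le C\mathcal N/(1+\tau)+C/\varrho$ and $\mathcal N(0)\le C/\varrho(0)$. Since $(1+\tau)/(1+s)\le1+\tau-s$, Gronwall's inequality gives

$$\mathcal N(\tau)\le\frac{C(1+\tau)^C}{\varrho(0)}+C\int_0^\tau\frac{(1+\tau-s)^C}{\varrho(s)}\,ds .$$

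As $\varrho(\tau)\ge2R$, we have $\varrho(\tau)\le2(1+\tau-s)e^{-(\tau-s)}\varrho(s)$. It follows that $|\xi|+|\upsilon|\le C/\varrho$. Together with (11), this strictly improves (10) when $R_1$ is large. Hence the estimates hold up to $\tau_1$.

As $\alpha\to\infty$ with $R_1$ fixed, $\tau_1\to\infty$ and $\varrho'(\tau_1)\to-(R_1-R)$. Using (7) and (11) once more, we obtain at time $\tau_1$

$$w=R_1e+O(R_1^{-1}),\qquad\dot w/\gamma=-(R_1-R)e+O(R_1^{-1})+o(1),\qquad|z|+|\dot z|=o(\gamma). \tag{12}$$

**Step II: coasting along a geodesic.** Take any sequence of allowed pairs $(\alpha,\eta)$ with $\alpha\to\infty$. Pass to a subsequence along which $(w,\dot w/\gamma)$ at time $\tau_1$ converges, and write the limit as $(g_1,-(R_1-R)g_1')$. By (12),

$$f(g_1)=y,\qquad J(g_1)g_1'=0,\qquad g_1=R_1e+O(R_1^{-1}),\qquad g_1'=e+O(R_1^{-2}).$$

Let $g$ solve $g''=-2J^\dagger(g)f(g')$ with $g(R_1)=g_1$ and $g'(R_1)=g_1'$. Then $f(g)=y$ throughout.

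Put $\tilde u(\sigma)=\sigma g(s)$ with $s=1/\sigma$. We have $\tilde u'=g-sg'$, $\tilde u''=s^3g''$ and $f(\tilde u')=y+s^2f(g')$. Hence $\tilde u$ solves the differential equation in (2). At $\sigma=1/R_1$, its position and velocity differ from those of $u$ by $O(1/R_1)$. By admissibility and continuous dependence, for large $R_1$ the curve $g$ exists and is regular on $[R,R_1]$, and

$$|g(R)-\Gamma(R)|\le C/R_1. \tag{13}$$

From now on, constants may depend on $R_1$ and $g$, and we count $\tau$ from $\tau_1$. The curve $\bar w(\tau)=g(R+(R_1-R)e^{-\tau})$ solves

$$\bar w''+\bar w'=-2J^\dagger(\bar w)f(\bar w').$$

We claim that $(w,\dot w/\gamma,z/\gamma)\to(\bar w,\bar w',0)$ uniformly on bounded intervals of $\tau$.

Stop the trajectory if its distance from this limit reaches a small fixed constant. Until then, $K^{-1}$ is bounded, $|\dot w|+|z|=O(\gamma)$, and $\dot v=O(\gamma^2)$. By (5),

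$$\ddot z+\gamma\dot z+Kz=2f(\dot w)+O(\gamma^4).$$

Let $\mathcal E=\frac12|z|^2+\frac12\dot z^TK^{-1}\dot z$. Since $\dot w=v+J^\dagger\dot z$, we get

$$\dot{\mathcal E}=2\dot z^TK^{-1}f(v)+O(\gamma\mathcal E+\gamma^4)=\frac d{dt}\big(2z^TK^{-1}f(v)\big)+O(\gamma\mathcal E+\gamma^4).$$

The differentiated term is $O(\gamma^3)$, and $\mathcal E$ starts at $o(\gamma^2)$ by (12). Gronwall's inequality gives $\mathcal E=o(\gamma^2)$ on bounded intervals of $\tau$. Therefore, by (6),

$$\dot w=v+o(\gamma),\qquad\dot v=-\gamma v-2J^\dagger f(v)+o(\gamma^2).$$

In slow time this is a vanishing perturbation of the equation for $\bar w$. So the trajectory is not stopped, and the claim follows.

**Step III: convergence.** Near the regular point $g(R)$, and for $|z|\le1$, consider

$$\mathcal H=\tfrac12|\dot w|^2+\tfrac12|z|^2+\epsilon\gamma\,z^TJ\dot w .$$

By (5),

$$\dot{\mathcal H}=-\gamma|\dot w|^2+\epsilon\gamma\big(|J\dot w|^2-|J^Tz|^2+2z\cdot f(\dot w)\big)+O\big(\gamma^2(|\dot w|^2+|z|^2)\big).$$

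For a small fixed $\epsilon>0$, this gives $\dot{\mathcal H}\le-c\gamma\mathcal H$, where $\mathcal H\asymp|\dot w|^2+|z|^2$.

Suppose that $|w-g(R)|$ and $\sqrt{\mathcal H}/\gamma$ are sufficiently small at some time. Then the remaining path has length at most $C\sqrt{\mathcal H}/\gamma$. It stays in the neighborhood and converges to a zero of $L$. The iterates $w_k$ have the same limit, since $\dot w\to0$.

By Step II, at any fixed $\tau$ both quantities are $O(e^{-\tau})+o(1)$. Taking $\tau$ large shows that, along the subsequence, HB eventually converges and $w_\infty\to g(R)$. The sequence was arbitrary and $R_1$ can be arbitrarily large, so (13) proves the theorem. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

We write $T^{O(1)}$ for a power of $T$ with an absolute exponent that does not depend on $\kappa_0$. We choose $\kappa_0$ last.

**Step I: a Riccati system.** Let $u$ solve (2). Set $t=\sqrt{\nu d}\,\sigma$, $U(t)=\sqrt{\nu d}\,u(\sigma)$ and $S=UU^*$. Then $\Gamma(R)=U(T)/T$, and

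$$U''=\Lambda U,\qquad U(0)=\sqrt\nu\,I,\qquad U'(0)=0,\qquad\mathcal PS=t^2\nu\widehat M, \tag{14}$$

where $\Lambda(t)$ lies in the real span of the $P_j$. Define

$$Q=\tfrac12S''-\nu\Lambda=(S-\nu I)\circ\Lambda+U'U'^*\in\mathbb H .$$

Differentiating the constraint twice gives $\Lambda+\mathcal GQ=\widehat M$.

While $U$ is invertible, $V=U'U^{-1}$ solves $V'=\Lambda-V^2$ with $V(0)=0$, so it is Hermitian. We obtain

$$S'=VS+SV,\qquad V'=\Lambda-V^2,\qquad(I+S)\circ\Lambda+VSV=M+E, \tag{15}$$

where

$$E=\widehat M-M-(\mathcal GQ-Q)+\nu\Lambda. \tag{16}$$

The last equation in (15) can also be written as $\Lambda+\frac12S''=M+E$. It determines $\Lambda$, because for $S\succeq0$ the map $\Lambda\mapsto(I+S)\circ\Lambda$ has the inverse

$$Z\mapsto2\int_0^\infty e^{-a(I+S)}Ze^{-a(I+S)}\,da. \tag{17}$$

This inverse has norm at most one for the operator norm.

**Step II: the solution for $E=0$.** This solution $(\bar S,\bar V,\bar\Lambda)$ is scalar on each eigenspace of $M$. For an eigenvalue $\theta\in[0,1]$, its entries solve

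$$s'=2vs,\qquad v'=\lambda-v^2,\qquad(1+s)\lambda+sv^2=\theta,\qquad s(0)=\nu,\quad v(0)=0 .$$

Differentiation shows that $(1+s)sv^2=\theta(s-\nu)$. Hence

$$\lambda=\frac{\theta(1+\nu)}{(1+s)^2},\qquad v=\sqrt{\frac{\theta(1-\nu/s)}{1+s}},\qquad s''=2(\theta-\lambda)\in[0,2\theta]. \tag{18}$$

In particular, $0\le\lambda,v^2\le\theta$ and $\nu\le s\le2T^2$ on $[0,T]$. Also, $s$ is an increasing function of $\sqrt\theta\,t$.

For $\theta>0$, the function $a=\sqrt{s-\nu}$ satisfies $a'=\sqrt{\theta s/(1+s)}$. Therefore

$$a\le\sqrt\theta\,t=\int_0^a\sqrt{1+\frac1{x^2+\nu}}\,dx\le a+\int_0^1\frac{dx}{\sqrt{x^2+\nu}}+\int_1^\infty\frac{dx}{2x^2}\le a+\log\frac1\nu .$$

This gives $|a(T)^2/T^2-\theta|\le2\sqrt\theta\log(1/\nu)/T$. Since $\mathrm{tr}\,M\le1$,

$$\big\|T^{-2}(\bar S(T)-\nu I)-M\big\|_F\le2\log(1/\nu)/T. \tag{19}$$

**Step III: stability in triangular coordinates.** The coordinates below are in the spirit of QR methods for Lyapunov exponents. Split matrices into blocks along the eigenspaces of $M$, ordered by decreasing eigenvalue $\theta_i$. There are at most $r+1$ eigenspaces, and $s_j\le s_i$ for $j\ge i$.

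For a matrix $F$, let $\mathcal T(F)$ be the block lower triangular matrix with

$$\mathcal T(F)_{ii}=F_{ii},\qquad\mathcal T(F)_{ji}=F_{ji}+\frac{s_j}{s_i}(F_{ij})^*\quad(j>i).$$

Then $\|\mathcal T(F)\|\le2(r+1)^2\|F\|$ and $\mathcal T(F)\bar S+\bar S\,\mathcal T(F)^*=F\bar S+\bar SF^*$. Define a block lower triangular matrix $B$ by

$$B'=B\,\mathcal T(B^{-1}VB-\bar V),\qquad B(0)=I .$$

The matrix $B\bar SB^*$ solves the first equation of (15), so it equals $S$. Put

$$D=B-I,\qquad\Xi=V-\bar V,\qquad\epsilon(t)=\|D\|+\|\Xi\| .$$

**Lemma B.1.** *If $t\le T$ and $\epsilon\le1/2$ on $[0,t]$, then*

$$\epsilon(t)\le T^{O(1)}\sup_{[0,t]}\big(\epsilon^2+\|E\|\big),\qquad\|S-\bar S\|+\|\Lambda-\bar\Lambda\|\le T^{O(1)}\big(\epsilon+\|E\|\big).$$

*Proof.* The equations for $(D,\Xi)$ are built from products, $B^{-1}$, $\mathcal T$, the inverse (17), and matrices of norm at most $2T^2$. Expanding the inverses by the resolvent identity proves the second bound. It also shows that $(D,\Xi)$ solves the linearization at $(0,0)$ with a forcing of norm at most $T^{O(1)}(\epsilon^2+\|E\|)$. By Duhamel's formula, it remains to bound the forward propagator of this linearization by $T^{O(1)}$.

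The linearized equations for $D$ are

$$D_{ii}'=\Xi_{ii},\qquad D_{ji}'=(v_j-v_i)D_{ji}+(1+s_j/s_i)\,\Xi_{ji}\quad(j>i).$$

Fix $j\ge i$, and put

$$m=s_i+s_j,\qquad\rho=\frac{s_i-s_j}m\in[0,1],\qquad\beta=(v_i-v_j)\rho=\frac{m'}m-v_i-v_j .$$

Let $X=(D\bar S+\bar SD^*)_{ji}/m$ and $Y=\Xi_{ji}$. For $j>i$, $X$ is $D_{ji}$ times a factor in $[\frac12,1]$. For $j=i$, it is the Hermitian part of $D_{ii}$, and the skew part of $D_{ii}$ is constant. It therefore suffices to bound $(X,Y)$.

Let $Z$ be the $(j,i)$ block of the linearized $\Lambda$. Then (15) gives

$$X'=Y-\beta X,\qquad Y'=Z-(v_i+v_j)Y,\qquad(2+m)Z=-m(\lambda_i+\lambda_j+2v_iv_j)X-m'Y. \tag{20}$$

The coefficients are real scalars, so we may treat $X$ and $Y$ as scalars. Since $s_i$ is nondecreasing, there are at most two time intervals to consider.

*The interval where $s_i\le T^{-2}$.* By (18), $v_j\le\sqrt{1+s_i}\,v_i$, so $\beta\ge-T^{-2}$. Also $|Z|\le T^{-2}(4|X|+2|Y|)$. Hence

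$$(|X|+T|Y|)'\le\frac5T\,(|X|+T|Y|),$$

and this quantity grows by a factor of at most $e^5$.

*The interval where $s_i\ge T^{-2}$.* Using $\rho'=(v_i-v_j)(1-\rho^2)$, the first two equations of (20) give

$$X''+\frac{m'}mX'+kX=Z,\qquad k=(\lambda_i-\lambda_j)\rho+(v_i-v_j)^2(1-\rho^2).$$

Linearizing $\Lambda+\frac12S''=M$ gives $Z=-\frac12(mX)''$. Therefore

$$(2+m)X''+2m'\Big(1+\frac1m\Big)X'+(2k+m'')X=0 .$$

By (18), $m'\ge0$ and $|2k+m''|\le8\theta_i$. Let $g=\sqrt{\theta_i/(1+s_i)}$, which is nonincreasing. The energy $\mathcal E=|X'|^2+g^2|X|^2$ then satisfies

$$\mathcal E'\le18g^2|X||X'|\le9g\,\mathcal E .$$

Since $s_i\ge T^{-2}\ge2\nu$, (18) gives $g\le2v_i=s_i'/s_i$. So $\mathcal E$ grows by a factor of at most $(2T^4)^9$. Integrating $X'$ bounds $X$, and $Y=X'+\beta X$ with $|\beta|\le1$.

Combining the two intervals and summing over at most $(r+1)^2$ blocks proves the lemma. ∎

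**Step IV: the size of $E$.** Let $W=U-\sqrt\nu\,I$.

**Lemma B.2.** *If $t\le T$, and $\epsilon\le1/2$ and $\|\Lambda\|\le2$ on $[0,t]$, then on this interval $\|W\|_F+\|Q\|_*\le T^{O(1)}$ and $\|E\|\le T^{O(1)}\delta$.*

*Proof.* Put $a=\sqrt\nu\,\|\Lambda\|_F$ and $p=\|U'\|_F$. By (4), $|\nu\langle\Lambda,\widehat M\rangle|\le a\sqrt T$. Pairing the twice differentiated constraint (14) with $\Lambda$ gives

$$\mathrm{tr}(\Lambda S\Lambda)+\mathrm{tr}(\Lambda U'U'^*)=\nu\langle\Lambda,\widehat M\rangle .$$

Since $S=B\bar SB^*\succeq\nu I/4$, we get $a^2/4\le a\sqrt T+2p^2$. Hence $a\le4\sqrt T+3p$. Next,

$$(p^2)'=\langle\Lambda,S'\rangle=2t\nu\langle\Lambda,\widehat M\rangle\le2T^{3/2}(4\sqrt T+3p).$$

Thus $p$, $a$ and $\|W\|_F$ are at most $T^{O(1)}$. From $S-\nu I=\sqrt\nu(W+W^*)+WW^*$ we obtain

$$\|Q\|_*\le2a\|W\|_F+2\|W\|_F^2+p^2\le T^{O(1)} .$$

The bound on $E$ follows from (4) and (16). ∎

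**Step V: conclusion.** Choose an absolute constant $\kappa_1\ge1$ such that, when $\epsilon\le T^{-\kappa_1}$, the quadratic term in Lemma B.1 is at most $\frac12\sup\epsilon$. Consider the largest initial subinterval of $[0,T]$ on which the solution exists, $\epsilon\le T^{-\kappa_1}$ and $\|\Lambda\|\le2$. It is nontrivial, since $\epsilon(0)=0$ and $\Lambda(0)=\widehat M$. On this interval the two lemmas give

$$\epsilon+\|S-\bar S\|+\|\Lambda-\bar\Lambda\|\le T^{O(1)}\delta. \tag{21}$$

For large $\kappa_0$, this strictly improves both conditions, because $\|\bar\Lambda\|\le1$. Moreover, $(U,U')$ stays bounded and $S\succeq\nu I/4$. Every invertible $U$ is regular, as the matrices $P_jU$ are then linearly independent. So the interval is all of $[0,T]$, and $R$ is admissible.

To pass to the Frobenius norm, let $\bar W=\bar S^{1/2}-\sqrt\nu\,I$, so that $\|\bar W\|_F\le T$. Write

$$\Delta=S-\bar S=\sqrt\nu\,(W+W^*-2\bar W)+(WW^*-\bar W^2).$$

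Pairing this identity with $\Delta$ gives $\|\Delta\|_F^2\le T^{O(1)}(\sqrt\nu\,\|\Delta\|_F+\|\Delta\|)$. By (21) and $\nu\le\delta$, we have $\|\Delta\|_F\le1$ for large $\kappa_0$. Finally, (19) and $\nu\sqrt d\le1$ give

$$\|T^{-2}S(T)-M\|_F\le\frac{2\log(1/\nu)}T+\frac2{T^2}\le\frac{3\log(1/\nu)}T.\qquad∎$$

### B.2 Proof of Theorem 3.2

We verify (4). Let $\delta_0$ be the smallest constant for which its first inequality holds. We first show that

$$\mathbb E\,\delta_0\le C\log^3d/\sqrt{\nu d}. \tag{22}$$

*The Hermitian case.* We use the restricted isometry theorem of Liu (2011, Theorem 2.1), in the expectation form established in its proof. For $n$ independent uniform Pauli strings with $Cd\log^6d\le n\le d^2$,

$$\mathbb E\sup_{\mathrm{rank}\,Z\le2,\ \|Z\|_F=1}\Big|\frac dn\sum_j|\mathrm{tr}(P_jZ)|^2-1\Big|\le C\sqrt{\frac{d\log^6d}n}.$$

The supremum is a convex function of a sum of sampled terms. Its expectation therefore does not increase under sampling without replacement (Hoeffding, 1963; Gross and Nesme, 2010). Conditioning on not drawing the identity, an event of probability $1-\nu\ge1/2$, at most doubles it.

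By polarization, the same supremum bounds $|\langle xx^*,\mathcal G(uu^*)-uu^*\rangle|$ for all unit vectors $x,u$. By the spectral decomposition of $Z$, it bounds $\delta_0$. This proves (22).

*The diagonal case.* Here $\mathcal G$ is a $d\times d$ matrix with unit diagonal, and $\delta_0$ is its largest off-diagonal entry in absolute value. Each such entry is an average of $n$ signs, drawn without replacement from a population of mean $-1/(d-1)$. Hoeffding's inequality and a union bound give (22).

*The labels.* The matrix Gaussian series bound (Tropp, 2015, Section 4.6) states that $\mathbb E\|\sum g_jH_j\|\le(2\log(2d)\|\sum H_j^2\|)^{1/2}$ for Hermitian $H_j$ and independent standard Gaussians $g_j$. Since $P_j^2=I$, it gives

$$\mathbb E\|\widehat M-\mathcal GM\|\le\sqrt{2\log(2d)/(\nu d)} .$$

Also $\|\mathcal GM-M\|\le\delta_0$, and

$$\mathbb E\,\nu\|\widehat M\|_F^2=\frac1{\nu d}\,\mathbb E\sum_jb_j^2\le\frac N{N-1}+1\le3 .$$

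The assumed range of $n$ gives $\nu d\ge(r\log d/\varepsilon)^\kappa$ and $\nu\le d^{-1/2}\le1/(\nu d)$. For large $\kappa$, Markov's inequality now shows that (4) holds with probability at least $0.9$.

On this event, Theorem 3.1 gives $\|\Gamma(R)\Gamma(R)^*-M\|_F\le6\log d/T\le\varepsilon/2$. Theorem 2.2 completes the proof. ∎

### B.3 Proof of Proposition 3.3

We use the notation of Section 2, with residuals $z_k=f(w_k)-y$. While $|w_k-\alpha e|=O(1/\alpha)$, we have $K(w_k)=\alpha^2K(e)+O(1)$. The identity

$$z_{k+1}=(I-\eta_kK(w_k))z_k+\eta_k^2f\big(J(w_k)^Tz_k\big)$$

then gives $|z_{k+1}|\le(1-c'\eta_k\alpha^2)|z_k|$ for large $\alpha$, where $c'>0$ depends only on $c$ and the weights. Hence $\sum_k\eta_k|z_k|\le|y|/(c'\alpha^2)$.

By induction, $|w_k-\alpha e|=O(1/\alpha)$ for all $k$, and

$$w_k-\alpha e=-\alpha J(e)^T\sum_{l<k}\eta_lz_l+O(\alpha^{-3}).$$

For matrix sensing, this places $U_kU_k^*$ within $O(\alpha^{-2})$ of the span of $I,P_1,\dots,P_n$, uniformly in $k$. The distance from $M$ to this span is $\|M_0-\mathcal PM_0\|_F$. Each non-identity string is sampled with probability $n/(N-1)$, which gives the stated expectation. ∎
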